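\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Lc}{\mathcal L}
\newcommand{\ones}{\mathbf 1}
\newcommand{\kq}{\kappa_{\mathcal Q}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\vp}{v^{\mathrm P}}
\newcommand{\vd}{v^{\mathrm D}}
\newcommand{\delp}{\delta^{\mathrm P}}
\newcommand{\deld}{\delta^{\mathrm D}}
\newcommand{\drago}{\textsc{drago}}

\title{\drago{} Revisited: A Short Proof of Linear Convergence\\
for Distributionally Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

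\begin{document}
\maketitle

\begin{abstract}
We consider the linear convergence theorem of Mehta, Diakonikolas, and Harchaoui for \drago, a stochastic primal-dual method for penalized distributionally robust optimization. The theorem is false as printed, for two independent reasons: its initial constant can vanish, and its cyclic gradient table does not support the stated learning rate. We correct the constant, refresh that table on a random block, and prove the stated rate and complexity under the original assumptions. The proof uses two lemmas in place of twelve. It also covers the unmodified algorithm, where one term of the rate loses the square root of the number of blocks.
\end{abstract}

\section{Introduction}

Distributionally robust optimization (DRO) guards a model against distribution shift by training it on the least favorable reweighting of the data. Given losses $\ell=(\ell_1,\dots,\ell_n)$ on $\R^d$ and an uncertainty set $\Q$ of probability vectors, the penalized problem is
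\begin{equation}\label{eq:obj}
\min_{w\in\W}\max_{q\in\Q}\Big[\Lc(w,q):=q^\top\ell(w)-\nu D(q\Vert\ones/n)+\frac\mu2\norm{w}^2\Big].
\end{equation}
The optimal weights depend on all $n$ losses, so plain minibatch gradients are biased \citep{levy}. Variance reduction gives linear rates for ordinary finite sums \citep{svrg,saga}, and \citet{drago}, henceforth MDH, adapt it to \eqref{eq:obj}. Their method \drago{} uses $M=n/b$ blocks of size $b$. For $G$-Lipschitz, $L$-smooth losses, their main result (Theorem~2 there) gives the complexity
\begin{equation}\label{eq:complexity}
O\bigg((n+bd)\bigg(M+\frac{\kq L}{\mu}+M\sqrt{\frac{nG^2}{\mu\nu}}\bigg)\ln\frac1\varepsilon\bigg),
\qquad \kq:=n\max_{q\in\Q}\norm{q}_\infty .
\end{equation}
Their proof pairs each error term with a negative term and tunes constants until the pairs cancel.

Two later analyses are close to this one. \citet{rem} treats variational inequalities with a similar estimator and a randomly refreshed table. \citet{duallinear} develop \drago{} into a framework for dual-linear min-max problems, also with random tables. Their rate for non-separable problems has a factor $\sqrt M$ in front of a sampling-dependent smoothness constant, whereas the term $\kq L/\mu$ in \eqref{eq:complexity} is free of $M$. We know of no other proof of the theorem of MDH.

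\paragraph{Contributions}
We give a short, self-contained proof of \eqref{eq:complexity} and of the convergence inequality behind it (Theorem~\ref{thm:main}). The inequality cannot be proved verbatim, and our statement departs from it in two places.
\begin{enumerate}
\item Its right-hand side is replaced by another constant independent of the number of iterations. This affects \eqref{eq:complexity} only inside the logarithm.
\item For the full rate, the gradient and weight tables are refreshed on a random block rather than cyclically. The rest of the algorithm is unchanged.
\end{enumerate}
Proposition~\ref{prop:false} shows that the statement is false if either change is dropped. For the cyclic order we obtain the weaker rate in Table~\ref{tab:rates}. The convergence proof is Appendix~\ref{app:proof}, and it does not depend on the counterexamples.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
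\toprule
Result & Gradient table & Iterations per factor $\ln(1/\varepsilon)$\\
\midrule
Claimed by MDH (see Proposition~\ref{prop:false}) & cyclic & $M+\kq L/\mu+M\sqrt{nG^2/(\mu\nu)}$\\
Theorem~\ref{thm:main} & random & $M+\kq L/\mu+M\sqrt{nG^2/(\mu\nu)}$\\
Theorem~\ref{thm:main} & cyclic & $M+\sqrt M\,\kq L/\mu+M\sqrt{nG^2/(\mu\nu)}$\\
\bottomrule
\end{tabular}
\caption{\textbf{Iteration Bounds for \drago}, up to absolute constants.}
\label{tab:rates}
\end{table}

\section{The \drago{} Algorithm}\label{sec:algo}

\paragraph{Notation \& Terminology}
Unmarked norms are Euclidean, $\Pi_\W$ is the projection onto $\W$, and $e_j$ is the $j$-th standard basis vector. The blocks $B_1,\dots,B_M$ partition $[n]$ into sets of size $b$. Write $\psi=D(\cdot\Vert\ones/n)$ and
\[
\Delta_\psi(q,q_t)=\psi(q)-\psi(q_t)-\ip{\nabla\psi(q_t),q-q_t}.
\]
Where $\psi$ is not differentiable, $\nabla\psi(q_t)$ denotes a subgradient on $\Q$ that satisfies the first-order optimality condition of the step producing $q_t$.\footnote{The proof of MDH uses the same property. Such a subgradient always exists: in the notation below, one is $(A_{t-1}\nabla\psi(q_{t-1})+a_t\vd_t/\nu)/A_t$.}

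\paragraph{Algorithm Description}
We use the sequences of MDH. For $\alpha>0$, let $a_0=0$, $a_1=1$, $a_2=4\alpha$, and $a_t=(1+\alpha)a_{t-1}$ for $t>2$. Let
\[
A_t=\sum_{s\le t}a_s,\qquad c_t=\frac{a_t}{16\alpha(M-1)^2},\qquad C_t=A_t-(M-1)c_t,
\]
with $c_t=0$ if $M=1$.\footnote{The appendix of MDH uses $\alpha$ for two quantities that differ by a factor of four. Reading $64$ for $16$ changes only absolute constants below.}

The method stores a loss table $\hat\ell_t$, a weight table $\hat q_t$, and a gradient table $\hat g_t$. The last two enter only through $y_{t,i}=\hat q_{t,i}\hat g_{t,i}$ and $\hat p_t=\sum_i y_{t,i}$. Start from $w_0=0$, $q_0=\ones/n$, $\hat\ell_0=\ell(w_0)$, and $y_{0,i}=\nabla\ell_i(w_0)/n$. A negative time index means $0$. Iteration $t\ge1$ draws $I_t$ and $J_t$ independently and uniformly from $[M]$, sets $K_t=(t\bmod M)+1$, and performs four steps.
\begin{enumerate}
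\item \emph{Primal update.} Let $\delp_t=M\sum_{i\in B_{I_t}}\big(q_{t-1,i}\nabla\ell_i(w_{t-1})-y_{t-2,i}\big)$ and $\vp_t=\hat p_{t-1}+\frac{a_{t-1}}{a_t}\delp_t$. Then $w_t$ minimizes, over $\W$,
\begin{equation}\label{eq:primal}
a_t\ip{\vp_t,w}+\frac{a_t\mu}2\norm w^2+\frac{C_{t-1}\mu}2\norm{w-w_{t-1}}^2+\frac{c_{t-1}\mu}2\sum_{s=t-M}^{t-2}\norm{w-w_s}^2 .
\end{equation}
\item \emph{Loss table.} Set $\hat\ell_{t,i}=\ell_i(w_t)$ for $i\in B_{K_t}$ and keep the other entries.
\item \emph{Dual update.} Let $\deld_t=M\sum_{j\in B_{J_t}}\big(\ell_j(w_t)-\hat\ell_{t-1,j}\big)e_j$ and $\vd_t=\hat\ell_t+\frac{a_{t-1}}{a_t}\deld_t$. Then $q_t$ minimizes, over $\Q$,
\begin{equation}\label{eq:dual}
-a_t\ip{\vd_t,q}+a_t\nu\psi(q)+A_{t-1}\nu\Delta_\psi(q,q_{t-1}).
\end{equation}
\item \emph{Gradient and weight tables.} Set $y_{t,i}=q_{t,i}\nabla\ell_i(w_t)$ for $i\in B_{K'_t}$ and keep the other entries.
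\end{enumerate}
\emph{Cyclic refresh} means $K'_t=K_t$, which is Algorithm~1 of MDH. \emph{Random refresh} means that $K'_t$ is a further independent uniform draw from $[M]$.

\paragraph{Computational Complexity}
Under either rule, an iteration makes $O(b)$ oracle calls and maintains $\hat p_t$ and the sum of recent iterates in $O(bd)$ operations. Counting the two proximal maps at linear cost, as MDH do, it costs $O(n+bd)$. Initialization costs $O(nd)$, which is the cost of at most $O(M)$ iterations.

\section{Theoretical Analysis}\label{sec:theory}

\paragraph{Convergence Analysis}
We work in the setting of MDH.

\begin{assumption}\label{asm}
Each $\ell_i:\R^d\to\R$ is convex, $G$-Lipschitz, and $L$-smooth, and $\mu,\nu>0$. The sets $\W\ni0$ and $\Q\ni\ones/n$ are closed and convex, and $\Q$ lies in the probability simplex. On $\Q$, the penalty $\psi$ is finite, closed, and $1$-strongly convex.
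\end{assumption}

Problem \eqref{eq:obj} then has a unique saddle point $(w_\star,q_\star)$. By strong convexity and strong concavity,
\[
\gamma_t:=\Lc(w_t,q_\star)-\Lc(w_\star,q_t)-\frac\mu2\norm{w_t-w_\star}^2-\frac\nu2\norm{q_t-q_\star}^2\ \ge\ 0 .
\]

\begin{theorem}\label{thm:main}
Let $m=1$ for random refresh and $m=\sqrt M$ for cyclic refresh. There are absolute constants $C,C'>0$ such that, under Assumption~\ref{asm} and with
\begin{equation}\label{eq:alpha}
\alpha=C\min\bigg\{\frac bn,\ \frac{\mu}{mL\kq},\ \frac bn\sqrt{\frac{\mu\nu}{nG^2}}\bigg\},
\end{equation}
the iterates satisfy, for every $T\ge1$,
\begin{equation}\label{eq:main}
\sum_{t=1}^Ta_t\E\gamma_t+\frac{A_T\mu}4\E\norm{w_T-w_\star}^2+\frac{A_T\nu}4\E\norm{q_T-q_\star}^2\ \le\ C'R,
\qquad R:=\frac{nG^2}{\mu\alpha^3}.
\end{equation}
Moreover, $\E[\Lc(w_T,q_\star)-\Lc(w_\star,q_T)]\le\varepsilon$ after $T=O\big(\alpha^{-1}\ln(2+R/(\alpha\varepsilon))\big)$ iterations.
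\end{theorem}

With random refresh this is the complexity \eqref{eq:complexity}, where, as in MDH, problem constants inside the logarithm are suppressed. The unmodified algorithm also attains \eqref{eq:complexity} whenever $\kq L/\mu\le\sqrt M\,\big(1+\sqrt{nG^2/(\mu\nu)}\big)$.

MDH state \eqref{eq:main} for cyclic refresh, with $m=1$ and right-hand side $\frac{nG^2}\nu\norm{w_0-w_1}^2$. The next result, proved in Appendix~\ref{app:false}, accounts for both differences.

\begin{proposition}\label{prop:false}
Fix any $C>0$ and take $m=1$ in \eqref{eq:alpha}.
\begin{enumerate}
\item[(a)] For either refresh rule, some instance of Assumption~\ref{asm} has $w_1=w_0\ne w_\star$. Hence no multiple of $\norm{w_0-w_1}^2$ bounds the left-hand side of \eqref{eq:main}.
\item[(b)] For cyclic refresh, some instance of Assumption~\ref{asm} has $\sup_TA_T\E\norm{w_T-w_\star}^2=\infty$. Hence no quantity independent of $T$ bounds the left-hand side of \eqref{eq:main}.
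\end{enumerate}
\end{proposition}

Part (b) traces back to a step in Appendix~C.3.3 of MDH, where the squared errors of the stored gradients are taken to telescope. Each stored gradient is charged in $M$ consecutive iterations, but only one negative copy of its error is available. A random block carries a $1/M$ share of the total error on average, which restores the balance. A block fixed in advance need not.

\paragraph{Proof Ideas}
We collect the optimality gaps and the movement of the iterates in one non-negative sum $S$, and all estimation errors in one sum $Z$. Up to absolute constants, the proximal steps give $S\lesssim R+Z$ and the tables give $Z\lesssim R+CS$. For small $C$ it follows that $S\lesssim R$. There are no individual cancellations to arrange and no system of conditions on the constants to solve.

The main saving is in the second inequality. We compare the stored product $y_{t-1,i}$ with the hybrid vector
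\[
q_{t,i}\nabla\ell_i(w_\star),
\]
made of the \emph{current} weight and the \emph{optimal} gradient. A fresh entry is close to this reference by smoothness, and the reference moves only when $q_t$ does. One scalar recursion, \eqref{eq:rec}, therefore controls stale gradients and stale weights together. It replaces the primal noise lemma of MDH, their four lemmas on the age of the weight table, and all tracking of refresh times.

Several ingredients are borrowed. Charging the dual noise to the last term of \eqref{eq:primal} is the idea of MDH. They also telescope the extrapolated error, a device familiar from \citet{frb}. The hybrid reference combines the fixed reference of SAGA \citep{saga} with the moving one of \citet[Lemma~2]{rem}; the underlying split of the error at $\nabla\ell_i(w_\star)$ appears in MDH. Random refresh is used by \citet{rem} and \citet{duallinear}. Finally, the algorithm evaluates $\deld_t$ at $w_t$, while the appendix of MDH analyzes it at $w_{t-1}$. We keep $w_t$ and handle the extra term with a descent inequality, as \citet{banert} do for the Chambolle--Pock method.

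\section{Conclusion}

With a corrected constant and a randomly refreshed gradient table, the convergence theorem for \drago{} follows from one proximal inequality and one noise bound. For the cyclic table, the factor $m$ in \eqref{eq:alpha} cannot be an absolute constant, and $\sqrt M$ suffices. Its exact order is left open.

\appendix

\section{Convergence Analysis of \drago}\label{app:proof}

\subsection{Overview}

Use $\sqrt{\mu/\nu}\,w$ as the primal variable and divide $\Lc$ by $\nu$. This turns $(G,L,\mu,\nu)$ into $(G/\sqrt{\mu\nu},L/\mu,1,1)$, preserves $\alpha$, and divides \eqref{eq:primal}, \eqref{eq:dual}, and both sides of \eqref{eq:main} by $\nu$. We may therefore assume $\mu=\nu=1$, so that
\begin{equation}\label{eq:small}
\alpha M\le C,\qquad \alpha m\kq L\le C,\qquad \alpha M\sqrt n\,G\le C .
\end{equation}
We take $C\le1/4$. In this appendix, $\lesssim$ and $O(\cdot)$ hide absolute constants that do not depend on $C$.

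\paragraph{Gap}
Let $z_t=(w_t,q_t)$, $z_\star=(w_\star,q_\star)$, and $\varphi(w,q)=\frac12\norm w^2+\psi(q)$. With $p_t=\sum_iq_{t,i}\nabla\ell_i(w_t)$, let $F_t=(p_t,-\ell(w_t))$ and $v_t=(\vp_t,-\vd_t)$. Define
\begin{align*}
h_t&:=\ip{F_t,z_t-z_\star}+\varphi(z_t)-\varphi(z_\star)\\
&\phantom{:}=\Lc(w_t,q_\star)-\Lc(w_\star,q_t)+\sum_iq_{t,i}\big[\ell_i(w_\star)-\ell_i(w_t)-\ip{\nabla\ell_i(w_t),w_\star-w_t}\big].
\end{align*}
A convex $L$-smooth function $f$ on $\R^d$ satisfies $f(x')-f(x)-\ip{\nabla f(x),x'-x}\ge\frac1{2L}\norm{\nabla f(x')-\nabla f(x)}^2$ \citep[Theorem~2.1.5]{nesterov}. Hence
\begin{equation}\label{eq:h}
h_t\ \ge\ \gamma_t+\frac12\norm{z_t-z_\star}^2+\frac1{2L}\sum_iq_{t,i}\norm{\nabla\ell_i(w_t)-\nabla\ell_i(w_\star)}^2 .
\end{equation}
Also, $P_t:=\Lc(w_t,q_\star)-\Lc(w_\star,q_\star)$ lies in $[0,h_t]$.

\paragraph{Movement}
Define
\[
\Omega_t:=C_{t-1}\norm{w_t-w_{t-1}}^2+c_{t-1}\sum_{s=t-M}^{t-2}\norm{w_t-w_s}^2+A_{t-1}\norm{q_t-q_{t-1}}^2 .
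\]
For $t\ge2$ we have $a_t=4\alpha(1+\alpha)^{t-2}$ and $A_{t-1}=4(1+\alpha)^{t-2}-3$. Thus $a_t\le4\alpha A_{t-1}$ and $(M-1)c_t\le A_t/4\le C_t$. Consequently, for $t\ge3$,
\begin{equation}\label{eq:move}
a_t\norm{z_t-z_{t-1}}^2\lesssim\alpha\Omega_t,
\qquad
a_t\sum_{s=t-M}^{t-1}\norm{w_t-w_s}^2\lesssim\alpha M^2\Omega_t .
\end{equation}

\paragraph{Noise}
Define the table residual and its sampled counterpart,
\[
r_t:=\big(p_t-\hat p_{t-1},\ \hat\ell_t-\ell(w_t)\big),
\qquad
u_t:=\big(\delp_t,\ \ell(w_t)-\ell(w_{t-1})-\deld_t\big).
\]
Let $\E_t$ denote expectation given the first $t-1$ iterations. Averaging over $J_t$, on which $w_t$ does not depend, and then over $I_t$ gives $\E_tu_t=r_{t-1}$. For a fixed $T\ge3$, the two sums to be compared are
\[
S:=\sum_{t=3}^T\E[a_th_t+\Omega_t],
\qquad
Z:=\alpha\sum_{t=3}^Ta_t\E\big[\norm{r_t}^2+\norm{u_t}^2\big].
\]
Both are finite, since there are finitely many sample paths.

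\subsection{Technical Lemmas}

Let $d_t=\frac12\norm{w_t-w_\star}^2$ and $\Delta_t=d_t+\Delta_\psi(q_\star,q_t)\ge\frac12\norm{z_t-z_\star}^2$.

\begin{lemma}[Proximal Step]\label{lem:prox}
Let $H_t=c_{t-1}\sum_{s=t-M}^{t-2}(d_s-d_{t-1})$ and $X_t=a_t\ip{F_t-v_t,z_t-z_\star}$. For all $t\ge1$,
\begin{equation}\label{eq:prox}
a_th_t+A_t\Delta_t+\tfrac12\Omega_t\ \le\ A_{t-1}\Delta_{t-1}+H_t+X_t .
\end{equation}
Moreover, $d_0\le G^2$, and $a_th_t+A_t\Delta_t+a_t|\ip{r_t,z_t-z_\star}|\lesssim R$ for $t\in\{1,2\}$.
\end{lemma}

\begin{proof}
The sum of \eqref{eq:primal} and \eqref{eq:dual} is $A_t\varphi$ plus an affine function, and $z_t$ minimizes it over $\W\times\Q$. Its value at $z_\star$ therefore exceeds its value at $z_t$ by at least $A_t\Delta_t$. Together with $\Delta_\psi(q_t,q_{t-1})\ge\frac12\norm{q_t-q_{t-1}}^2$, this is \eqref{eq:prox}.

Crude bounds suffice for the first two steps. We have
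\[
w_\star=\Pi_\W\Big(-\sum_iq_{\star,i}\nabla\ell_i(w_\star)\Big),\qquad
w_1=\Pi_\W(-p_0),\qquad
w_2=\Pi_\W\Big(\frac{C_1w_1-a_2\hat p_1-\delp_2}{A_2}\Big).
\]
Here $0\in\W$, $\norm{\hat p_1}\le2G$, $\norm{\delp_2}\le2MG$, and $M,|C_1|\le1/\alpha$ (note that $C_1$ may be negative). So $\norm{w_\star},\norm{w_1}\le G$ and $\norm{w_2}\lesssim G/\alpha$. For $t\le2$, the vectors $a_t(F_t-v_t)$ and $a_tr_t$ thus have primal part of norm $O(G/\alpha)$ and dual entries of size $O(G^2/\alpha^2)$. Since $\norm{q_t-q_\star}_1\le2$, each of $X_t$, $a_t|\ip{r_t,z_t-z_\star}|$, $H_t$, and $-\Omega_t$ is at most $O(G^2/\alpha^3)$. Now apply \eqref{eq:prox} twice, starting from $A_0=0$.
\end{proof}

\begin{lemma}[Noise Bound]\label{lem:noise}
$Z\lesssim R+CS$.
\end{lemma}

\begin{proof}
\emph{Dual parts.} The blocks of $\hat\ell_{t-1}$ were evaluated at $w_{t-1},\dots,w_{t-M}$, one block at each point. Hence
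\[
\E\norm{\deld_t}^2=M\,\E\norm{\ell(w_t)-\hat\ell_{t-1}}^2\le nG^2\sum_{s=t-M}^{t-1}\E\norm{w_t-w_s}^2 .
\]
The right-hand side also bounds $\E\norm{\ell(w_t)-\hat\ell_t}^2$ and $\E\norm{\ell(w_t)-\ell(w_{t-1})}^2$. By \eqref{eq:move} and \eqref{eq:small}, the dual parts contribute $O(\alpha^2M^2nG^2S)=O(C^2S)$ to $Z$.

\emph{Primal parts.} Let $N_t=n\sum_i\norm{q_{t,i}\nabla\ell_i(w_t)-y_{t-1,i}}^2$. By Cauchy--Schwarz, $\norm{p_t-\hat p_{t-1}}^2\le N_t$ and $\E_t\norm{\delp_t}^2\le N_{t-1}$. It remains to show that
\begin{equation}\label{eq:goal}
\alpha\sum_{t=2}^Ta_t\E N_t\lesssim R+CS .
\end{equation}

\emph{Random refresh.} Measure the table against the hybrid reference:
\[
U_t:=n\sum_i\norm{y_{t-1,i}-q_{t,i}\nabla\ell_i(w_\star)}^2 .
\]
With the fresh entries $q_{t,i}\nabla\ell_i(w_t)$ in place of $y_{t-1,i}$, this sum would be at most $2\kq Lh_t$, by \eqref{eq:h}. In particular, $N_t\le2U_t+4\kq Lh_t$. In passing from $U_t$ to $U_{t+1}$, each entry is made fresh with probability $1/M$, independently of $(z_t,y_{t-1})$. Its reference then moves by at most $G|q_{t+1,i}-q_{t,i}|$. Young's inequality gives
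\begin{equation}\label{eq:rec}
\E U_{t+1}\le\Big(1+\frac1{2M}\Big)\Big[\Big(1-\frac1M\Big)\E U_t+\frac{2\kq L}M\E h_t\Big]+3MnG^2\,\E\norm{q_{t+1}-q_t}^2 .
\end{equation}
Multiply by $a_{t+1}=(1+\alpha)a_t$ and sum over $2\le t<T$. Since $(1+\alpha)(1+\frac1{2M})(1-\frac1M)\le1-\frac1{4M}$, we obtain with \eqref{eq:move}
\[
\sum_{t=2}^Ta_t\E U_t\ \lesssim\ Ma_2\E U_2+\kq L\,(a_2\E h_2+S)+\alpha M^2nG^2S .
\]
Here $Ma_2\le1$, $U_2\lesssim nG^2$, and $a_2h_2\lesssim R$ by Lemma~\ref{lem:prox}. Multiplying by $\alpha$ and using \eqref{eq:small} proves \eqref{eq:goal}.

\emph{Cyclic refresh.} The blocks of $y_{t-1}$ were evaluated at $z_{t-1},\dots,z_{t-M}$. An entry evaluated at $z_s$ differs from the fresh one by at most $\frac{\kq L}n\norm{w_t-w_s}+G|q_{t,i}-q_{s,i}|$. Therefore
\[
N_t\le\frac{2\kq^2L^2}M\sum_{s=t-M}^{t-1}\norm{w_t-w_s}^2+2MnG^2\sum_{s=t-M+1}^{t}\norm{q_s-q_{s-1}}^2 .
\]
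Each increment of $q$ occurs for at most $M$ values of $t$, over which $a_t$ changes by a factor of at most $(1+\alpha)^M\le2$. The term $N_2$ and the increments with $s\le2$ contribute $O(nG^2)$ to \eqref{eq:goal}. By \eqref{eq:move}, the rest contributes $O(\alpha^2M\kq^2L^2+\alpha^2M^2nG^2)S$. This is $O(C^2S)$ by \eqref{eq:small} with $m=\sqrt M$.
\end{proof}

\subsection{Proof of Main Result}

For $T\le2$, inequality \eqref{eq:main} follows from Lemma~\ref{lem:prox}. For $T\ge3$, we bound $X_t$ and $H_t$ and sum \eqref{eq:prox}.

\paragraph{The Cross Term}
Let $t\ge3$. By the definitions of $r_t$ and $u_t$,
\begin{equation}\label{eq:cross}
X_t=a_t\ip{r_t,z_t-z_\star}-a_{t-1}\ip{u_t,z_t-z_\star}+a_{t-1}\ip{\ell(w_t)-\ell(w_{t-1}),q_t-q_\star}.
\end{equation}
The last inner product equals $P_{t-1}-P_t+\Lc(w_t,q_t)-\Lc(w_{t-1},q_t)$. By convexity, it is at most
\[
P_{t-1}-P_t+\ip{p_t-\vp_t,w_t-w_{t-1}}+\ip{\vp_t+w_t,w_t-w_{t-1}},
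\]
where $\norm{p_t-\vp_t}\le\norm{r_t}+\norm{u_t}$. The optimality condition of \eqref{eq:primal}, tested at $w_{t-1}$, gives
\[
a_t\ip{\vp_t+w_t,w_t-w_{t-1}}\le-C_{t-1}\norm{w_t-w_{t-1}}^2+c_{t-1}\sum_{s=t-M}^{t-2}\norm{w_t-w_s}\,\norm{w_t-w_{t-1}}\le\tfrac14\Omega_t ,
\]
using $xy\le x^2/4+y^2$ and $(M-1)c_{t-1}\le C_{t-1}$. In the middle term of \eqref{eq:cross}, write $z_t-z_\star=(z_{t-1}-z_\star)+(z_t-z_{t-1})$ and use $\E_tu_t=r_{t-1}$. With $\Psi_t:=a_t\big(\ip{r_t,z_t-z_\star}-P_t\big)$, we get
\begin{align}
\E X_t&\le\E\Big[\Psi_t-\Psi_{t-1}+(a_t-a_{t-1})P_t+\tfrac14\Omega_t+2a_t\big(\norm{r_t}+\norm{u_t}\big)\norm{z_t-z_{t-1}}\Big]\notag\\
&\le\E\Big[\Psi_t-\Psi_{t-1}+\alpha a_th_t+\tfrac38\Omega_t+O\big(\alpha a_t(\norm{r_t}^2+\norm{u_t}^2)\big)\Big].\label{eq:X}
\end{align}
The second line uses Young's inequality and \eqref{eq:move}.

\paragraph{The History Term}
If $M=1$, then $H_t=0$. Otherwise, for $2\le s<T$, the coefficient of $d_s$ in $\sum_{t=3}^TH_t$ is at most
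\[
\sum_{j=1}^{M-1}(c_{s+j}-c_s)\le c_s\sum_{j=1}^{M-1}2\alpha j=\frac{Ma_s}{16(M-1)}\le\frac{a_s}8 .
\]
The terms with $s\le1$ have total coefficient at most $(M-1)^2c_M\le1$. Since $d_s\le h_s$, Lemma~\ref{lem:prox} yields
\begin{equation}\label{eq:H}
\sum_{t=3}^TH_t\le O(R)+\frac18\sum_{t=3}^Ta_th_t .
\end{equation}

\paragraph{Completing the Proof}
Sum \eqref{eq:prox} over $3\le t\le T$ and insert \eqref{eq:X} and \eqref{eq:H}. Lemma~\ref{lem:prox} gives $A_2\Delta_2-\Psi_2\lesssim R$, and Young's inequality gives $\Psi_T\le\frac{A_T}4\norm{z_T-z_\star}^2+4\alpha a_T\norm{r_T}^2$. Hence, by Lemma~\ref{lem:noise},
\[
\frac18S+\frac{A_T}4\E\norm{z_T-z_\star}^2\ \lesssim\ R+Z\ \lesssim\ R+CS .
\]
Choose the absolute constant $C$ so small that the last term is absorbed on the left. Adding the first two steps, we conclude that
\[
\sum_{t=1}^Ta_t\E h_t+\frac{A_T}4\E\norm{z_T-z_\star}^2\lesssim R .
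\]
As $\gamma_t\le h_t$, this proves \eqref{eq:main}. It also gives $\E[\Lc(w_T,q_\star)-\Lc(w_\star,q_T)]\le\E h_T\lesssim R/a_T$, and $a_T=4\alpha(1+\alpha)^{T-2}$ yields the iteration count. \qed

\section{Counterexamples to the Printed Statement}\label{app:false}

\subsection{Proof of Proposition~\ref{prop:false}(a)}

Take $n=2$, $\W=\R$, $\mu=\nu=1$, $\ell_1(w)=1+w$, and $\ell_2(w)=-w$. Let $\Q$ be the simplex and $\psi(q)=\frac12\norm{q-q_0}^2$. The initial weighted gradient is zero, so $w_1=w_0=0$. For $q=(\frac12+u,\frac12-u)$ we have $\Lc=\frac12+u+2uw-u^2+\frac12w^2$, whose saddle point is $w_\star=-\frac13$, $u_\star=\frac16$. \qed

\subsection{Proof of Proposition~\ref{prop:false}(b)}

We build a problem on a box in which the stored gradients hold the iterate near a vertex. At that vertex, the gradients next in line for refresh are unusually large, and storing them moves the iterate to the next vertex. The amplification comes from a discrete Hilbert transform. The same logarithmic effect of triangular truncation is known for cyclic Gauss--Seidel methods; see \citet{oswald} and the references there.

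\paragraph{An Orthogonal Matrix}
Let $k$ be a multiple of $4$. For $j\in[k]$, let $j'\in[k]$ be $j\pm k/2$. For $j,s\in[k]$, define
\[
\Theta_{js}=\begin{cases}\dfrac{2}{k\sin(\pi(s-j)/k)}&\text{if $s-j$ is odd,}\\[6pt]0&\text{otherwise,}\end{cases}
\qquad
\xi^j_s=\begin{cases}-1&\text{if }s<j,\\+1&\text{if }s\ge j.\end{cases}
\]
Below, $r$ runs over the odd residues modulo $k$, and we use that an odd $k$-periodic function of $r$ sums to zero. For each of the $k$ odd integers $\omega$ with $|\omega|<k$, the vector $(e^{\mathrm i\pi\omega s/k})_s$ is an eigenvector of $\Theta$ with eigenvalue
\[
\frac2k\sum_r\frac{e^{\mathrm i\pi\omega r/k}}{\sin(\pi r/k)}
=\frac{2\mathrm i}k\sum_r\frac{\sin(\pi\omega r/k)}{\sin(\pi r/k)}
=\pm\frac{2\mathrm i}k\sum_r\sum_{|l|<|\omega|/2}e^{2\pi\mathrm ilr/k}=\pm\mathrm i .
\]
These vectors are mutually orthogonal, so $\Theta$ is an orthogonal matrix. Every row has the same $\ell_1$-norm $\Lambda$, and $\Lambda\ge\frac2\pi(1+\frac13+\dots+\frac1{k-1})\to\infty$ as $k\to\infty$. Moreover,
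\begin{equation}\label{eq:theta}
(\Theta\xi^j)_j=\Lambda,
\qquad
(\Theta\xi^j)_{j'}=\pm\frac2k\sum_r\frac{\operatorname{sign}\sin(\pi r/k)}{\cos(\pi r/k)}=0 .
\end{equation}

\paragraph{The Instance}
Let $\Gamma=\max\{8,1600/C\}$ and $\lambda=\Gamma/\Lambda$. Fix $k$ so large that
\begin{equation}\label{eq:k}
\lambda\le1\qquad\text{and}\qquad C\big(6\Gamma/\sqrt k+18\Gamma\lambda\big)\le1 .
\end{equation}
For $w=(x,\tau)\in\W:=[-1,1]^k\times[0,\Gamma]$, define
\[
f_j^+=x_j+\lambda(\Theta x)_j+\tau-\Gamma,\qquad
f_j^-=x_j-\lambda(\Theta x)_j,\qquad
\phi_j=\tfrac12(f_j^+)^2+\tfrac12(f_{j'}^-)^2-\beta\tau .
\]
On $\W$ we have $|f_j^\pm|\le3\Gamma$. Continuing the squares linearly beyond $\pm3\Gamma$ makes each $\phi_j$ convex, $5$-smooth, and Lipschitz on $\R^{k+1}$.

Take $b=1$, $\Q=\{\ones/n\}$, and $n=kN$ losses, where \emph{group} $j$ consists of $N$ copies of $\phi_j$. Order them so that each pass of $n$ iterations consists of $k$ \emph{windows} of length $N$, with group $j$ refreshed during window $j$. Let $L=5$ and $\mu=5/n$. We choose $N$ large, then $\beta$ large, then a valid $G$, and finally $\nu=nG^2/\mu$. Thus $\alpha=C/n$. From now on, $O(\cdot)$ may depend on $C$ and $k$, but not on $N$, $\beta$, or $t$.

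With $\eta_t=a_t/(\mu A_t)$, the primal update is the coordinatewise projection
\[
w_t=\Pi_\W\Big(\frac{C_{t-1}w_{t-1}+c_{t-1}\sum_{s=t-n}^{t-2}w_s}{A_t}-\eta_t\vp_t\Big).
\]
For $t\ge2$ and $n\ge C$, we have $\alpha/2\le a_t/A_t\le4\alpha$, so $C/10\le\eta_t\le C$. The parameter $\beta$ enters only as a summand $-\beta$ in the $\tau$-coordinate of $\vp_t$, and everything else is bounded uniformly in $t$. Hence a large $\beta$ forces $\tau_t=\Gamma$ for all $t\ge1$. The only role of $\tau$ is to set the initial table.

For $t\ge3$, the quantities $a_t/A_t$, $nc_{t-1}/A_t$, $1-a_{t-1}/a_t$, and $\hat p_{t-1}-\hat p_{t-2}$ are all $O(1/N)$. So $x_t$ is the projection onto $[-1,1]^k$ of the $x$-part of
\begin{equation}\label{eq:step}
w_{t-1}-\eta_t\Big(\frac1n\sum_i\hat g_{t-2,i}+\nabla\ell_{I_t}(w_{t-1})-\hat g_{t-2,I_t}\Big)+O(1/N).
\end{equation}

\paragraph{One Window}
Let $Y_s^+$ be the mean of $f_s^+$ over the points at which the stored gradients of group $s$ were evaluated. Let $Y_s^-$ be the corresponding mean of $f_s^-$ for group $s'$. The \emph{target} of window $j$ in pass $P=0,1,\dots$ is $\xi=(-1)^P\xi^j$. The next window's target is obtained by flipping $\xi_j$. Call a window \emph{good} if, at its start,
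\[
\xi_sY_s^+\le-\tfrac34\Gamma\quad\text{and}\quad|Y_s^-|\le\tfrac14\Gamma\qquad\text{for all }s\in[k].
\]
The first window is good, because initially $Y_s^+=-\Gamma$ and $Y_s^-=0$. We claim that in a good window $j$, with conditional probability $1-O(1/N)$, the mean $\bar x$ of the iterates in the window satisfies
\begin{equation}\label{eq:claim}
|\bar x_s-\xi_s|\le\tfrac18\qquad\text{whenever $s-j$ is odd.}
\end{equation}

Fix such an $s$. Groups $s$ and $s'$ are not refreshed in this window, so $Y_s^\pm$ stay constant. For $l\in[k]$,
\[
\frac{\partial\phi_l}{\partial x_s}=\ones_{\{l=s\}}f_s^++\ones_{\{l=s'\}}f_s^-+\rho_l,
\qquad
\rho_l:=\lambda\big(\Theta_{ls}f_l^+-\Theta_{l's}f_{l'}^-\big).
\]
Consider an iteration $t$ of the window other than its first two. Let $\zeta_t$ be the contribution of the terms $\rho_l$ to coordinate $s$ of the bracket in \eqref{eq:step}. That coordinate equals
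\[
V_t:=(Y_s^++Y_s^-)/k+\zeta_t
\]
unless $I_t$ falls in group $s$ or $s'$, which has probability $2/k$. Since $\Theta$ is orthogonal and $\tau_{t-1}=\Gamma$,
\[
\E_t\zeta_t=\frac1k\sum_l\rho_l(w_{t-1})=\frac{2\lambda^2}k(\Theta^\top\Theta x_{t-1})_s=\frac{2\lambda^2}kx_{t-1,s}.
\]
Thus $\xi_s\E_tV_t\le(2-\Gamma/2)/k\le-\Gamma/(4k)$. Next, $|\rho_l|\le3\Gamma\lambda(|\Theta_{ls}|+|\Theta_{l's}|)$ on $\W$, so each of the three terms of $\zeta_t$ has root mean square at most $6\Gamma\lambda/\sqrt k$. With $|Y_s^\pm|\le3\Gamma$ and \eqref{eq:k}, this gives $\eta_t^2\E_tV_t^2\le1/k$.

Put $D_t=1-\xi_sx_{t,s}=|x_{t,s}-\xi_s|\in[0,2]$. Projection does not increase the distance to $\xi_s$. When $I_t$ falls in group $s$ or $s'$, we use only $D_t^2\le4$. Therefore
\[
\E_tD_t^2\le\E_t(D_{t-1}+\eta_t\xi_sV_t)^2+\frac8k+O(1/N)
\le D_{t-1}^2-\frac{C\Gamma}{20k}D_{t-1}+\frac9k+O(1/N).
\]
Summing over these iterations shows that
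\[
|\bar x_s-\xi_s|\le\frac{180}{C\Gamma}+O(1/N)+\frac{20k}{C\Gamma N}\sum_t\big(D_t^2-\E_tD_t^2\big).
\]
The last sum is a martingale with increments bounded by $4$, and $180/(C\Gamma)<1/8$. Chebyshev's inequality and a union bound over $s$ prove the claim.

\paragraph{Completing the Proof}
Suppose that \eqref{eq:claim} holds. The window changes only $Y_j^+$ and $Y_{j'}^-$, whose new values are $\bar x_j+\lambda(\Theta\bar x)_j$ and $\bar x_{j'}-\lambda(\Theta\bar x)_{j'}$. Rows $j$ and $j'$ of $\Theta$ are supported on the coordinates covered by \eqref{eq:claim}. By \eqref{eq:theta}, the new values lie within $1+\Gamma/8\le\Gamma/4$ of $\xi_j\Gamma$ and of $0$, respectively. So the next window is good.

Choose $N$ so large that \eqref{eq:claim} has conditional probability at least $e^{-C/(4k)}$ and $(1+C/n)^n\ge e^{C/2}$. Take any $P$ with $(-1)^Px_{\star,2}\le0$; there are infinitely many. With probability at least $e^{-C(P+1)/4}$, \eqref{eq:claim} holds in every window up to and including the first of pass $P$. In that window, $|\bar x_2-x_{\star,2}|\ge7/8$. By Jensen's inequality, some $T>nP$ satisfies
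\[
\E\norm{w_T-w_\star}^2\ge(7/8)^2e^{-C(P+1)/4},
\qquad\text{while}\qquad
A_T\ge(1+\alpha)^{T-1}\ge e^{CP/2}.
\]
The product tends to infinity with $P$. \qed

\end{document}
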